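# Smallest Boxes and the Best Component-Wise Weights for Seminorm-Induced Oblique Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous subgradient projection algorithm of Segal and Censor accepts new component-wise weights at every iteration. We ask how fast the best weights can make it, with relaxation parameters at most one. The answer involves the smallest axis-parallel box, centered at the iterate, that meets every constraint set. This box determines, up to an absolute constant, the worst-case number of iterations that the best weights need to halve the error. We prove this for consistent linear problems and, near a bounded solution set, for differentiable constraints each of which can be satisfied strictly. In both cases a parameter-free weighting rule is within a factor 56 of the best weights. The usual counting weights can lose a factor of order $s$, the column sparsity of the Jacobian. The new rule makes $O(\log s/\log\log s)$ sweeps over the Jacobian per iteration. A distributed implementation can need that many communication rounds to halve the error even once.

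## 1 Introduction

Let $f_1,\dots,f_m:R^n\to R$ be convex functions with nonempty level-sets

$$Q_i=\{x\in R^n\mid f_i(x)\le 0\}.\tag{1}$$

The *convex feasibility problem* (CFP) asks for a point of $Q=\cap_iQ_i$. We call it *linear* if every $f_i$ is a nonconstant affine function or the absolute value of one. A *generalized Jacobian* at $x$ is a matrix $(t_{ij})$ with rows $t^i\in\partial f_i(x)$. Throughout, $s\ge2$ is an integer that bounds the number of nonzero entries in each column of each generalized Jacobian.

Segal and Censor [17] solve sparse CFPs by the iteration

$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^mG_i^k\left(\Omega_i^{G_i^k}(x^k)-x^k\right).\tag{2}$$

Here $G_i^k$ is a diagonal matrix of weights, and $\Omega_i^{G_i^k}$ projects, in the seminorm of $G_i^k$, onto a subgradient half-space containing $Q_i$. They prove convergence for consistent problems with underrelaxation. They recommend the *counting weights*, which divide each component equally among the violated constraints that involve it.

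Their theorem allows the weights to be chosen anew at every step. How much speed does this freedom contain, and can a simple rule extract it? We compare against all weight sequences with $0\le\lambda_k\le1$, including sequences tailored to the starting point by someone who knows the solution.

Let $\beta(x)$ be the least half-diagonal of an axis-parallel box that is centered at $x$ and meets every $Q_i$. Let $\kappa$ be the supremum of $\operatorname{dist}(x,Q)/\beta(x)$. Our main result, Theorem 15, states that for every consistent linear CFP

$$\kappa^2/4\le H^*\le H\le14\kappa^2.$$

Here $H^*$ and $H$ count the iterations needed to halve the distance to $Q$, from the worst starting point, with the best weights and with our Algorithm 6, respectively. The same inequalities hold near a bounded $Q$ if every $f_i$ is differentiable and takes a negative value. Theorem 13 gives a companion comparison of residuals from each individual starting point.

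Section 5 shows that the order $\log s/\log\log s$ of the rule's overhead is forced, in a distributed model, by problems with $\kappa=1$. It also measures, for consistent linear problems, the advantage over weights prescribed in advance. The largest possible factor is of order $\log s$ for equations and of order $s$ for inequalities.

For nondifferentiable nonlinear constraints, or for nonlinear constraints far from $Q$, we obtain convergence and a residual estimate but do not claim optimality. Extrapolated steps, as in Combettes [7], and momentum lie outside the comparison. We report no experiments.

### 1.1 Component-wise weights: Earlier work and borrowed tools

Counting weights originate in the component averaging method of Censor, Gordon and Gordon [6]. Censor and Elfving [5] treated directionally affine convex sets, and Cegielski and Censor [4] proved convergence with component-wise weights for component-wise cutters. Linear rates under regularity assumptions go back at least to Bauschke and Borwein [2]. Gower et al. [12] bound the rates of adaptive and fixed selection rules for linear equations. We know of no earlier rule that is proved to be within an absolute constant of all component-wise weight sequences on each linear problem.

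Our inner update (11) is the ISRA step of Daube-Witherspoon and Muehllehner [8], applied to the absolute values of the Jacobian. The weights (10) are those of De Pierro's convexity argument [9]. Telescoping logarithms, as in Proposition 8, is a known technique for multiplicative methods, see Zhao [20].

The auxiliary problem (7) is a quadratic covering problem. Diakonikolas, Fazel and Orecchia [10] solve it to relative accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log(mnW))$ distributed iterations, where $W$ is the range of the scaled coefficients. A sequential randomized method appears in [11]. Our sweep counts involve $s$ in place of $m$, $n$ and $W$.

The idea of accumulating increments that either grow fast or finish off a constraint comes from distributed vertex cover algorithms [1, 3]. Those treat linear costs, and their guarantees depend on the number of variables per constraint, while Theorem 7 does not. Theorem 17 is a reduction to the lower bound of Kuhn, Moscibroda and Wattenhofer [14]. For products of orthogonal projections onto subspaces, Lemma 10 is known from quantum information theory, see Sen [18]. The Gaussian argument in Theorem 18 adapts the randomized rounding of Nemirovski, Roos and Terlaky [15]. Weights guided by the expected size of an update have been used in tomography by Kim et al. [13].

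## 2 Component-wise weights and smallest boxes

Fix $x$ and a generalized Jacobian at $x$. Put $\Xi=\{i\mid f_i(x)>0\}$ and $r_i=f_i(x)$ for $i\in\Xi$. Since $Q_i\ne\emptyset$, we have $t^i\neq0$ for $i\in\Xi$. We write $|y|$ for the vector of absolute values of $y$, $\|y\|$ for the Euclidean norm, and $\|y\|_{G_i}^2=\langle y,G_iy\rangle$. If $Q\neq\emptyset$, then $d(x)=\operatorname{dist}(x,Q)$.

**Definition 1** *A family $G=\{G_i\}_{i=1}^m$, with $G_i=\operatorname{diag}(g_{i1},\dots,g_{in})$, is admissible if $g_{ij}\ge0$ and $\sum_ig_{ij}\le1$ for all $j$. Its multipliers $\alpha_i$, for $i\in\Xi$, and its gain $\varphi_G(x)$ are given by*

$$w_i=\Big(\sum_{j:\,t_{ij}\ne0}\frac{t_{ij}^2}{g_{ij}}\Big)^{-1},\qquad\alpha_i=w_ir_i,\qquad\varphi_G(x)=\sum_{i\in\Xi}w_ir_i^2=\langle\alpha,r\rangle,\tag{3}$$

*where $w_i=0$ if a denominator vanishes. A run is a sequence*

$$x^{k+1}=x^k-\lambda_k\sum_{i\in\Xi}\alpha_i^kt^i,\qquad0\le\lambda_k\le1,\tag{4}$$

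*in which each step uses an arbitrary generalized Jacobian at $x^k$ and the multipliers of an arbitrary admissible family $G^k$.*

Formula (4) is the explicit form of (2), see [17, (21)]. Thus runs include all sequences covered by the convergence theorem of [17]. The counting weights are $g_{ij}=1/s_j$ if $i\in\Xi$ and $t_{ij}\neq0$, and zero otherwise, where $s_j\le s$ is the number of such $i$.

The Cauchy–Schwarz inequality and its equality case give

$$w_i=\min\{\|y\|_{G_i}^2\mid\langle t^i,y\rangle=1\}.\tag{5}$$

If $g_{ij}=0\neq t_{ij}$, both sides vanish. Changing signs of components, we obtain

$$w_i\langle|t^i|,|y|\rangle^2\le\|y\|_{G_i}^2\quad\text{for all }y\in R^n.\tag{6}$$

**Definition 2** *For $u\in R^n_+$ let $B(x,u)=\{y\mid|y-x|\le u\}$. The box residual $\beta(x)$ is the infimum of $\|u\|$ over the boxes $B(x,u)$ that meet every $Q_i$. The linearized box residual is*

$$\rho(x)=\min\{\|u\|\mid u\ge0,\ \langle|t^i|,u\rangle\ge r_i\text{ for all }i\in\Xi\}.\tag{7}$$

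The $i$-th condition in (7) says that $B(x,u)$ meets the half-space $L_i=\{y\mid r_i+\langle t^i,y-x\rangle\le0\}$, which contains $Q_i$. Hence, for $i\in\Xi$,

$$r_i/\|t^i\|\le\rho(x)\le\beta(x),\qquad\text{and }\beta(x)\le d(x)\text{ if }Q\neq\emptyset.\tag{8}$$

We also use a proximity function of the kind studied in [5]. If $B(z,u)$ meets every $Q_i$, its $i$-th term is at most $\|u\|^2_{G_i}$. Therefore

$$\psi_G(z):=\sum_{i=1}^m\inf_{y\in Q_i}\|y-z\|_{G_i}^2\le\beta(z)^2.\tag{9}$$

For a linear CFP we have $\rho=\beta$ and, by (5), $\psi_G=\varphi_G$.

For the rest of this section let $\Xi\neq\emptyset$. For $a\in R_+^\Xi$ write $u(a)=\sum_{i\in\Xi}a_i|t^i|$.

**Lemma 3** *The multipliers of an admissible family satisfy $\alpha_i\le r_i/\|t^i\|^2$ and*

$$\|u(\alpha)\|^2\le\varphi_G(x)\le\rho(x)^2.$$

*Those of the counting weights also satisfy $\alpha_i\ge r_i/(s\|t^i\|^2)$.*

**Proof.** The bounds on $\alpha_i$ follow from $g_{ij}\le1$ and $1/s_j\ge1/s$. Summing over the $i$ with $\alpha_it_{ij}\ne0$, we have

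$$u_j(\alpha)^2\le\Big(\sum_ig_{ij}\Big)\sum_i\frac{\alpha_i^2t_{ij}^2}{g_{ij}}\le\sum_i\frac{\alpha_i^2t_{ij}^2}{g_{ij}}.$$

Summation over $j$ gives $\|u(\alpha)\|^2\le\sum_{w_i>0}\alpha_i^2/w_i=\varphi_G(x)$. If $u$ is feasible in (7), then (6) gives $\varphi_G(x)\le\sum_i\|u\|_{G_i}^2\le\|u\|^2$. ■

Conversely, each $a\in R^\Xi_+$ defines an admissible family $G[a]$ by

$$g_{ij}=a_i|t_{ij}|/u_j(a).\tag{10}$$

Here $g_{ij}=0$ if the numerator is zero or $i\notin\Xi$. Each component is thus divided in proportion to the contributions made to it.

**Lemma 4** *For $a\ne0$ the multipliers of $G[a]$ are*

$$a_i^+=\frac{a_ir_i}{\langle|t^i|,u(a)\rangle},\tag{11}$$

*with $a_i^+=0$ if $a_i=0$. Moreover, $\varphi_{G[a]}(x)\ge\langle a,r\rangle^2/\|u(a)\|^2$.*

**Proof.** Substituting (10) in (3) gives (11). By the Cauchy–Schwarz inequality,

$$\langle a,r\rangle^2\le\Big(\sum_ia_i^+r_i\Big)\Big(\sum_ia_i\langle|t^i|,u(a)\rangle\Big)=\varphi_{G[a]}(x)\,\|u(a)\|^2.\quad■$$

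**Theorem 5** *The maximum of $\varphi_G(x)$ over admissible families is $\rho(x)^2$. It is attained by a family whose multipliers $a^*$ are such that $u(a^*)$ solves (7).*

**Proof.** Since $\|u(a)\|^2\ge\sum_ia_i^2\|t^i\|^2$, the function $2\langle a,r\rangle-\|u(a)\|^2$ has a maximizer $a^*$ on $R_+^\Xi$. The optimality conditions are $\langle|t^i|,u(a^*)\rangle\ge r_i$, with equality when $a_i^*>0$. Hence $u(a^*)$ is feasible in (7), $(a^*)^+=a^*$, and

$$\varphi_{G[a^*]}(x)=\langle a^*,r\rangle=\|u(a^*)\|^2\ge\rho(x)^2.$$

Lemma 3 supplies the reverse inequality. ■

This proof applies to any nonzero vectors $t^i$ and positive numbers $r_i$.

## 3 The algorithm

The algorithm grows a box by repeated use of (11). A constraint retires from this process as soon as the box meets its half-space.

**Algorithm 6**

**Initialization:** Choose any $x^0\in R^n$.

**Iterative step:** If $x^k\in Q$, put $x^{k+1}=x^k$. Otherwise choose a generalized Jacobian at $x^k$ and proceed as follows.

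(i) Let $a^0$ be the multipliers of the counting weights.

(ii) For $q=1,2,\dots$ compute

$$U^q=u(a^0+\dots+a^{q-1}),\qquad I_q=\{i\in\Xi\mid\langle|t^i|,U^q\rangle<r_i\}.$$

If $I_q=\emptyset$, put $p=q$ and go to (iii). Otherwise put $a_i^q=(a^{q-1})_i^+$ for $i\in I_q$ and $a_i^q=0$ for $i\notin I_q$.

(iii) Perform (4) with $G^k=G[a^0+\dots+a^{p-1}]$ and $\lambda_k=1$.

We call one pass through (ii) a *sweep*. Its cost is proportional to the number of nonzero entries in the violated rows. The family $G^k$ has the same zero pattern as the counting weights.

**Theorem 7** *Let $p(s)$ be the least positive integer whose power $p(s)^{p(s)}$ is at least $s$. At any $x^k\notin Q$, step (ii) ends after at most $p(s)=O(\log s/\log\log s)$ sweeps, and*

$$\varphi_{G^k}(x^k)\ge\rho(x^k)^2/9.\tag{12}$$

**Proof.** Put $I_0=\Xi$ and $U^0=0$. The vectors $U^q$ increase, so the sets $I_q$ decrease. For $q\ge1$, $a^q$ is the multiplier vector of the admissible family obtained from $G[a^{q-1}]$ by setting $G_i=0$ for $i\notin I_q$. Thus Lemma 3 applies to every $a^q$.

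Suppose that $i\in I_q$ with $q\ge1$. Then $a_i^0,\dots,a_i^q$ are positive, and

$$\frac{a_i^l}{a_i^{l+1}}=\frac{\langle|t^i|,u(a^l)\rangle}{r_i},\qquad l=0,\dots,q-1.$$

These $q$ numbers have sum $\langle|t^i|,U^q\rangle/r_i<1$. Their product is $a_i^0/a_i^q\ge1/s$, by Lemma 3. The arithmetic–geometric mean inequality yields $q^q<s$. Hence $p\le p(s)$.

Next, $a^q$ is supported on $I_q$. So, for $0\le q<p$,

$$\|U^{q+1}\|^2-\|U^q\|^2=2\sum_{i\in I_q}a_i^q\langle|t^i|,U^q\rangle+\|u(a^q)\|^2\le3\langle a^q,r\rangle.$$

With $a=a^0+\dots+a^{p-1}$, summation gives $\|U^p\|^2\le3\langle a,r\rangle$. By Lemma 4 the gain of $G[a]$ is at least $\|U^p\|^2/9$. Since $I_p=\emptyset$, the vector $U^p$ is feasible in (7), and (12) follows. ■

For example, eight sweeps suffice for $s\le10^7$. Without retirement, more sweeps bring the gain arbitrarily close to the optimum.

**Proposition 8** *Let $x\notin Q$, let $a^0$ be as above, and let $a^{q+1}=(a^q)^+$. Then the gains $\varphi_q=\langle a^q,r\rangle$ satisfy*

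$$\varphi_q\ge s^{-2/(q+2)}\rho(x)^2\quad\text{for all }q\ge0.$$

*For every $s$ and $q$ this bound is sharp up to a factor 2.*

**Proof.** Write $\rho=\rho(x)$. Lemmas 3 and 4 give $\|u(a^l)\|^2\le\varphi_l\le\varphi_{l+1}$. The numbers $\pi_i=a_i^*r_i/\rho^2$ sum to one, and the sums below run over $\pi_i>0$. For $l<q$, Jensen's inequality gives

$$\sum_i\pi_i\ln\frac{a_i^l}{a_i^{l+1}}\le\ln\frac{\langle u(a^*),u(a^l)\rangle}{\rho^2}\le\frac12\ln\frac{\varphi_q}{\rho^2}.$$

It also gives $\sum_i\pi_i\ln(a_i^q/a_i^*)\le\ln(\varphi_q/\rho^2)$. Add these $q+1$ inequalities. Since $a_i^0/a_i^*\ge1/s$ by Lemma 3,

$$-\ln s\le(q/2+1)\ln(\varphi_q/\rho^2).$$

For sharpness take $n=1$, $m=s$, $x=0$ and $f_i(y)=y+r_i$, with $r_1=1$ and all other $r_i=s^{-1/(q+2)}$. Then $\rho=1$ and $\varphi_q=\sum_ir_i^{q+2}/\sum_ir_i^q\le2s^{-2/(q+2)}$. ■

Thus $\lceil2\varepsilon^{-1}\ln s\rceil$ plain sweeps attain a fraction $1-\varepsilon$ of the best gain. The example shows that plain sweeps alone cannot match Theorem 7.

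## 4 Convergence analysis

We refer to the following conditions, which are assumed only where stated.

**(C1)** $Q\neq\emptyset$ and $Q\ne R^n$.

**(C2)** The CFP is linear.

**(C3)** $Q$ is nonempty and bounded, and every $f_i$ is differentiable and takes a negative value.

The first lemma is a Fejér-type inequality whose reference point need not be feasible.

**Lemma 9** *Let $x^+$ be obtained from $x$ by a step (4) with weights $G$ and relaxation $\lambda$. Then, for every $z\in R^n$,*

$$\|x^+-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\varphi_G(x)+2\lambda\sqrt{\varphi_G(x)\psi_G(z)}.\tag{13}$$

**Proof.** Let $h=\sum_{i\in\Xi}\alpha_it^i$. Since $|h|\le u(\alpha)$, Lemma 3 gives $\|h\|^2\le\varphi_G(x)$. For $i\in\Xi$ and $y\in Q_i\subseteq L_i$ we have $\langle t^i,x-z\rangle\ge r_i+\langle t^i,y-z\rangle$. Multiplying by $\alpha_i$ and using (6),

$$\alpha_i\langle t^i,x-z\rangle\ge w_ir_i^2-\sqrt{w_i}\,r_i\|y-z\|_{G_i}.$$

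Optimize over $y$, sum over $i$, and apply the Cauchy–Schwarz inequality. This gives

$$\langle h,x-z\rangle\ge\varphi_G(x)-\sqrt{\varphi_G(x)\psi_G(z)}.$$

Expanding $\|x-\lambda h-z\|^2$ completes the proof. ■

**Lemma 10** *Every run satisfies*

$$\|x^N-x^0\|^2\le\sum_{k<N}\psi_{G^k}(x^0)\le N\beta(x^0)^2.\tag{14}$$

**Proof.** For $0\le\lambda\le1$, the last two terms of (13) sum to at most $\lambda(2\sqrt{\varphi\psi}-\varphi)\le\psi$. Take $z=x^0$, sum over the steps, and use (9). ■

So the box at the starting point limits the progress of all later steps. If $Q\neq\emptyset$, we may instead take for $z$ the point of $Q$ nearest to $x$. Then $\psi_G(z)=0$, and a step with $\lambda=1$ satisfies

$$d(x^+)^2\le d(x)^2-\varphi_G(x).\tag{15}$$

**Lemma 11** *Under (C3) there is a $\delta_0>0$ such that $\rho(x)\ge0.99\,\beta(x)$ whenever $d(x)<\delta_0$.*

**Proof.** The set $K=\{y\mid d(y)\le2\}$ is compact and convex. Choose $z^i$ with $f_i(z^i)<0$. If $y\in K$ and $f_i(y)>0$, convexity shows that $y+\theta(z^i-y)\in Q_i$ for $\theta=f_i(y)/(f_i(y)-f_i(z^i))$. Hence there is a constant $C$ such that

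$$\operatorname{dist}(y,Q_i)\le C\max(f_i(y),0)\quad\text{for all }y\in K\text{ and all }i.$$

Differentiable convex functions have continuous gradients [16, Corollary 25.5.1]. Let $\omega$ be a common nondecreasing modulus of continuity of the $\nabla f_i$ on $K$.

Let $0<d(x)<\delta\le1$ and let $u$ solve (7). For $i\in\Xi$ choose $y^i\in B(x,u)\cap L_i$. Then $\|y^i-x\|\le\rho(x)<\delta$, so $y^i\in K$ and

$$f_i(y^i)\le f_i(y^i)-f_i(x)-\langle\nabla f_i(x),y^i-x\rangle\le\omega(\delta)\rho(x).$$

Adding $C\omega(\delta)\rho(x)$ to every $u_j$ therefore gives a box that meets all the $Q_i$. Thus $\beta(x)\le(1+C\sqrt n\,\omega(\delta))\rho(x)$, and $\omega(\delta)\to0$ as $\delta\to0$. ■

Convergence requires no positive lower bound on the nonzero weights, in contrast with [17].

**Theorem 12** *If $Q\neq\emptyset$, every sequence generated by Algorithm 6 converges to a point of $Q$.*

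**Proof.** By (12) and (13), for every $z\in Q$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\rho(x^k)^2/9.$$

The sequence is therefore bounded, and $\rho(x^k)\to0$. Subgradients are bounded on bounded sets [2, Corollary 7.9], so (8) gives $\max(f_i(x^k),0)\to0$ for all $i$. Hence a cluster point $x^*$ lies in $Q$. The nonincreasing sequence $\|x^k-x^*\|$ then tends to zero. ■

The next theorem concerns initial progress from a given starting point. It does not assume consistency.

**Theorem 13** *Let $\varepsilon>0$. Suppose that some run from $x^0$ reaches, in $M$ steps, a point $z$ with $\beta(z)\le\varepsilon\beta(x^0)$. Then Algorithm 6, started at $x^0$, has an iterate with*

$$k\le M/(3\varepsilon^2)\qquad\text{and}\qquad\rho(x^k)\le9\varepsilon\beta(x^0).$$

*Under (C2), or under (C3) with $d(x^0)<\delta_0$, this iterate satisfies $\beta(x^k)\le10\varepsilon\beta(x^0)$.*

**Proof.** We may assume that $\eta=\varepsilon\beta(x^0)>0$. If $\rho(x^k)>9\eta$, the gain $\varphi$ at step $k$ satisfies $\sqrt\varphi>3\eta$, by (12). Then (9) and (13) give

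$$\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge\sqrt\varphi\,(\sqrt\varphi-2\eta)>3\eta^2.$$

If this held for all $k\le M/(3\varepsilon^2)$, summation would give $\|x^0-z\|^2>M\beta(x^0)^2$. That contradicts Lemma 10, applied to the competing run. The last assertion follows from $\rho=\beta$ under (C2), and from (15) and Lemma 11 under (C3). ■

**Definition 14** *Assume (C1), fix $0<\delta\le\infty$, and let $D=\{x\mid0<d(x)<\delta\}$. Put $\kappa=\sup_{x\in D}d(x)/\beta(x)$. The halving time of a run is the least $N$ with $d(x^N)\le d(x^0)/2$.*

*Let $H^*$ be the supremum, over $x^0\in D$, of the least halving time among all runs from $x^0$. Let $H$ be the supremum of the halving time of Algorithm 6 over $x^0\in D$ and over all choices of subgradients.*

**Theorem 15** *Assume either (C1) and (C2) with any $\delta\le\infty$, or (C3) with $\delta\le\delta_0$. Then, with infinite values allowed,*

$$\kappa^2/4\le H^*\le H\le14\kappa^2.$$

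*In particular, $H\le56H^*$.*

**Proof.** If $d(x^N)\le d(x^0)/2$, then $\|x^N-x^0\|\ge d(x^0)/2$. Lemma 10 gives $N\ge d(x^0)^2/(4\beta(x^0)^2)$, which proves the first inequality. The second holds because Algorithm 6 generates runs.

For the third, let $\kappa<\infty$. By (15) the iterates stay in $D\cup Q$. On $D$ we have $\rho\ge0.99\,\beta\ge0.99\,d/\kappa$. So (12) and (15) yield

$$d(x^{k+1})^2\le\Big(1-\frac{0.99^2}{9\kappa^2}\Big)d(x^k)^2.$$

Since $9\ln4/0.99^2<13$ and $\kappa\ge1$, the halving time is at most $13\kappa^2+1\le14\kappa^2$. ■

**Example 16** The counting weights have no such guarantee. In $R^2$ let

$$f_1=\dots=f_{s-1}=x_1+x_2,\qquad f_s=x_1-x_2.$$

If $b$ and $c$ are the positive parts of $f_1(x)$ and $f_s(x)$, then $d^2=(b^2+c^2)/2$ and $\beta^2=\max(b,c)^2/2$. Hence $\kappa^2=2$ and $H\le28$.

Start at $(1,0)$, where $b=c=d=1$. A step with counting weights multiplies $b$ by $1-\lambda_k(s-1)/s$ and $c$ by $1-\lambda_k/s$. All constraints remain violated, and $d(x^N)\ge(1-N/s)/\sqrt2$. The halving time therefore exceeds $s/4$.

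## 5 The cost and the value of iterate-dependent weights

Given a graph with at least one edge and degrees at most $s$, consider the CFP with one constraint

$$1-x_j-x_l\le0\tag{16}$$

for each edge $e=\{j,l\}$. Regard the vertices as processors with distinct identifiers. In each synchronous *round*, neighbors may exchange arbitrary messages. An *$R$-round implementation* is a deterministic distributed algorithm that computes a finite run $x^0=0,x^1,\dots,x^N$. This means that after $R$ rounds each vertex knows the numbers $\lambda_k\alpha_e^k$ of its edges.

We use the following theorem of [14, Section 4]. For each fixed $c>0$, a randomized distributed algorithm that finds, on every graph with degrees at most $s$, a matching of expected size at least $c$ times the maximum needs $\Omega(\log s/\log\log s)$ rounds.

**Theorem 17** *Every problem (16) has $\kappa=H^*=1$, and Algorithm 6 halves $d$ in $O(\log s/\log\log s)$ rounds. An $R$-round implementation that achieves $d(x^N)\le d(0)/2$ on all these problems must have $R=\Omega(\log s/\log\log s)$, whatever weights it uses.*

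**Proof.** Here $-t^e=|t^e|$. With the weights of Theorem 5 and $\lambda=1$, a step leads from $x$ to $x+u(a^*)\in Q$. Thus $d=\beta$ and $\kappa=H^*=1$. A sweep takes a bounded number of rounds, so Theorems 7 and 15 give the upper bound.

Now consider any run from $0$. We have $x^{k+1}=x^k+\lambda_ku(\alpha^k)$, and $x_j^k+x_l^k=1-r_e$ on violated edges. By Lemma 3,

$$\|x^{k+1}\|^2-\|x^k\|^2\le2\lambda_k\sum_e\alpha_e^k(1-r_e)+\lambda_k\sum_e\alpha_e^kr_e\le2\lambda_k\sum_e\alpha_e^k.$$

Put $a_e=\sum_{k<N}\lambda_k\alpha_e^k$, taking $\alpha_e^k=0$ on satisfied edges. Then $x_j^N=\sum_{e\ni j}a_e$ and $\|x^N\|^2\le2\sum_ea_e$.

Define $y_e=a_e/(x_j^N+x_l^N)$, with $y_e=0$ if $a_e=0$. These numbers sum to at most one at each vertex. Let $\nu$ be the maximum size of a matching. Since $x_j+x_l\ge1$ implies $x_j^2+x_l^2\ge1/2$, we have $d(0)^2\ge\nu/2$. If the run halves $d$, the Cauchy–Schwarz inequality gives

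$$\sum_ey_e\ge\frac{(\sum_ea_e)^2}{\|x^N\|^2}\ge\frac{\|x^N\|^2}{4}\ge\frac{d(0)^2}{16}\ge\frac{\nu}{32}.$$

Mark each edge independently with probability $y_e/4$, and keep it if no adjacent edge is marked. Edge $e$ is kept with probability at least $y_e/8$. We obtain, in $R+O(1)$ rounds, a matching of expected size at least $\nu/256$, and the cited theorem applies. ■

This lower bound concerns $\kappa=1$. It does not exclude sharing the cost of sweeps among iterations when $\kappa$ is large.

Finally, let $H^\circ$ be the least $N$ for which a single sequence $(G^k,\lambda_k)_{k<N}$, independent of $x^0$, halves $d$ from every starting point. Such sequences include cyclic and block-iterative schedules.

**Theorem 18** *Assume (C1) and (C2), and let $\delta=\infty$.*

*(i) $H^\circ\le6sH^*$. For each $s\ge3$ there is a system of inequalities with $H^*\le56$ and $H^\circ\ge s/8$.*

*(ii) If all constraints are equations, then $H^\circ\le35H^*\ln s$. For each $s\ge8$ there is such a system with $H^*\le56$ and $H^\circ\ge\lfloor\log_8s\rfloor/16$.*

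*Both upper bounds are achieved with constant weights.*

**Proof.** Let $v^i$ be the coefficient vector of the $i$-th constraint, and define $w_i(G)$ by (3) with $t^i=v^i$. By (5), $w_i$ is concave and upper semicontinuous on the compact convex set of admissible families. Put

$$\mu=\max_G\inf_{x\notin Q}\varphi_G(x)/d(x)^2.$$

We first show that

$$1/(4\mu)\le H^\circ\le\lceil(\ln4)/\mu\rceil.\tag{17}$$

For the upper bound, use a maximizing $G$ at every step and apply (15). For the lower bound, let $\bar G$ be the average of the $N$ families in a prescribed halving sequence. Lemma 10, the identity $\psi_G=\varphi_G$ and concavity give $d(x)^2/4\le N\varphi_{\bar G}(x)$ for every $x$.

*Upper bounds.* We may assume $H^*<\infty$. Take $g_{ij}=1/s$ where $v^i_j\neq0$, and zero elsewhere. Then $w_i=1/(s\|v^i\|^2)$, which is at least $1/s$ times the value for any admissible family. Theorems 5 and 15 give $\mu\ge1/(s\kappa^2)\ge1/(4sH^*)$. The bound in (i) follows from (17).

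For equations, translate so that $0\in Q$, and let $V=\operatorname{span}\{v^i\}$. Then

$$\mu=\max_G\min_X\sum_iw_i(G)\langle v^i,Xv^i\rangle,$$

where $X$ ranges over the positive semidefinite matrices of trace one with range in $V$. By Sion's minimax theorem [19], there is such an $X$ for which the numbers $\sigma_i=\langle v^i,Xv^i\rangle^{1/2}$ satisfy $\sum_iw_i(G)\sigma_i^2\le\mu$ for all $G$. Theorem 5, with the positive $\sigma_i$ in place of the $r_i$, provides $u\ge0$ with

$$\|u\|^2\le\mu,\qquad\langle|v^i|,u\rangle\ge\sigma_i\quad\text{for all }i.$$

Let $\xi\in V$ be a centered Gaussian vector with covariance $X$. Put

$$Z_j=\max\{|\langle v^i,\xi\rangle|/\sigma_i\mid v_j^i\ne0,\ \sigma_i>0\},$$

with an empty maximum equal to zero. Almost surely $\sum_j|v_j^i|u_jZ_j\ge|\langle v^i,\xi\rangle|$ for all $i$, so $\beta(\xi)^2\le\sum_ju_j^2Z_j^2$.

A standard normal variable $\zeta$ has $E\,e^{\zeta^2/4}=\sqrt2$. Jensen's inequality therefore gives $E\,Z_j^2\le4\ln(\sqrt2\,s)\le6\ln s$. Since $d(\xi)=\|\xi\|$,

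$$1=E\|\xi\|^2\le\kappa^2E\,\beta(\xi)^2\le6\kappa^2\mu\ln s\le24H^*\mu\ln s.$$

By (17), $H^\circ\le33.3H^*\ln s+1\le35H^*\ln s$.

*Examples.* Taking $y=(1,\dots,1)$ in (6) and summing over $i$ gives

$$\sum_iw_i(G)\|v^i\|_1^2\le n.\tag{18}$$

For (i), describe a regular $s$-gon by the inequalities of its sides, with unit normals. The vector to an outside point $x$ from its projection onto $Q$ makes an angle of at most $\pi/s$ with the normal of a side containing that projection. By (8), $\kappa\le2$, so $H^*\le56$.

By (18), every $G$ has some $w_i\le2/s$. A point just outside the midpoint of side $i$ violates only that constraint, and there $\varphi_G=w_id^2$. Hence $\mu\le2/s$ and $H^\circ\ge s/8$.

For (ii), let $n=\lfloor\log_8s\rfloor$. Take the equations $\langle v,x\rangle=0$ for all integer vectors $v$ with no zero entry and $\|v\|^2\le4n$. Each has $n\le\|v\|_1\le2n$, so there are at most $2^n\binom{2n}{n}\le s$ of them.

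Given a unit vector $x$, choose $v_j=\pm(\lfloor\sqrt n|x_j|\rfloor+1)$ with $v_jx_j\ge0$. Then $\|v\|\le2\sqrt n$ and $\langle v,x\rangle\ge\sqrt n$. Thus $Q=\{0\}$ and, by (8), $\kappa\le2$, so again $H^*\le56$.

By (18), $\sum_iw_i\le1/n$. The average of $\varphi_G$ over the $n$ coordinate unit vectors is therefore $n^{-1}\sum_iw_i\|v^i\|^2\le4/n$. Hence $\mu\le4/n$ and $H^\circ\ge n/16$. ■
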